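\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\mm}[1]{{\mathbb{#1}}}
\newcommand{\mA}{{\mathfrak{A}}}
\newcommand{\mB}{{\mathfrak{B}}}
\newcommand{\V}{{\mathcal{V}}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\bo}{\hfill$\Box$}

\begin{document}

\title{\Large A Mercerian theorem for dynamic games with saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum dynamic games in which the running cost is averaged by a probability density. Suppose two densities give asymptotically equal value functions, which need not converge. Must all densities then give the same asymptotics?

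We prove that they must if the two densities are different self-similar densities with the same value at zero. In particular, the value for horizon $T$ and the value for discount rate $1/T$ are asymptotically equal if and only if they vary slowly. It is even enough that some nontrivial linear combination of the two vary slowly. We also prove that no other pair of smooth densities has this property. For example, it is lost when the rate $1/T$ is replaced by $\nu/T$ with any $\nu\neq1$.
\end{abstract}

Mercer \cite{Mercer} showed that a sequence converges once a suitable linear combination of the sequence and its Ces\`aro means converges. Results of this kind, which assume only a relation between two averages and deduce the behavior of each, are called Mercerian. They complement the Abelian and Tauberian theorems; see \cite[Ch.~5]{BGT}. We look for such results for the values of games with the payoffs
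$$\frac1T\int_0^T g\big(z(t)\big)\,dt,\qquad \lambda\int_0^\infty e^{-\lambda t}g\big(z(t)\big)\,dt,\qquad \int_0^\infty\varrho(t)g\big(z(t)\big)\,dt .$$

The Tauberian theory of these values is well developed. Uniform convergence of the Ces\`aro values is equivalent to that of the Abel values, both for one player \cite{LS,OBV} and for two \cite{Kh14,Zil16,Kh18}. The limit is inherited by many other densities \cite{MS,Kh15,Zil18,Kh17}. Khlopin \cite{Kh15} also showed that the exponential densities can be replaced by other self-similar families $\varrho_\lambda$, which he normalized by $\varrho_\lambda(0)=\lambda$.

Values of games may, however, oscillate \cite{Vig}. For this case it is known that slow variation of the Ces\`aro or the Abel values makes the two asymptotically equal. See \cite[Theorem~4]{Ney}, \cite[Lemma~13]{Vig} and, for the most general form, \cite[Propositions~1--4]{Kh18}. All these results start from the regularity of one family of values. To our knowledge, it has not been asked what follows from the mere agreement of two families.

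We answer this question in the framework of \cite{Kh15}. Theorem~\ref{T1} shows that the agreement of two different self-similar families forces slow variation, and with it the agreement of all densities. The same follows from slow variation of any nontrivial linear combination of the two values. For Ces\`aro and Abel means, the known theorems correspond to one coefficient being zero. Theorem~\ref{T2} shows that, among dilations of smooth densities, both self-similarity and equality at zero are necessary. Thus the normalization $\varrho_\lambda(0)=\lambda$, which is only a convention when limits are studied, becomes part of the answer. Theorem~\ref{T3} is a quantitative version.

\section{Dynamic system and strategies}

We use the model of \cite{Kh15}. It consists of a set $\Omega$ of states, a set $\mm{K}$ of processes $z:\mm{R}_{\geq0}\to\Omega$, and a running cost $g:\Omega\to[0,1]$ such that every $g\circ z$ is Borel measurable. Put $\Gamma(\omega)\rav\{z\in\mm{K}\,|\,z(0)=\omega\}$.

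If $z'(\tau)=z''(0)$, then $z'\diamond_\tau z''$ equals $z'(t)$ for $t<\tau$ and $z''(t-\tau)$ for $t\geq\tau$. For $A',A''\subset\mm{K}$, the set $A'\diamond_\tau A''$ consists of all such concatenations with $z'\in A'$, $z''\in A''$.

A strategy is identified with the set of processes it allows. A nonempty family $\mA$ of strategies is subject to three axioms:
\begin{description}
\item[$(p)$] every $A\in\mA$ meets every $\Gamma(\omega)$;
\item[$(\omega)$] for any $A_\omega\in\mA$ $(\omega\in\Omega)$, some $A\in\mA$ satisfies $A\cap\Gamma(\omega)=A_\omega\cap\Gamma(\omega)$ for all $\omega$;
\item[$(\diamond)$] $A'\diamond_\tau A''\in\mA$ whenever $A',A''\in\mA$ and $\tau>0$.
\end{description}

\section{Games with saddle point}

The first player maximizes and has a family $\mA$. The second minimizes and has a family $\mB$. For a bounded payoff $c:\mm{K}\to\mm{R}$, the lower and upper values are
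$$\mm{V}^\flat[c](\omega)\rav\sup_{A\in\mA}\inf_{z\in A\cap\Gamma(\omega)}c(z),\qquad
\mm{V}^\sharp[c](\omega)\rav\inf_{B\in\mB}\sup_{z\in B\cap\Gamma(\omega)}c(z).$$

\begin{Definition}
These data form a \emph{game with saddle point} if $\mA$ and $\mB$ satisfy $(p),(\omega),(\diamond)$ and
\begin{description}
\item[$(s)$] $A\cap B\cap\Gamma(\omega)\neq\varnothing$ for all $A\in\mA$, $B\in\mB$, $\omega\in\Omega$;
\item[$(v)$] $\mm{V}^\flat[c]=\mm{V}^\sharp[c]$ for every payoff $c(z)=\int_0^t\varrho(\tau)g(z(\tau))\,d\tau+f(z(t))$ with $\varrho\geq0$ summable and $f$ bounded.
\end{description}
\end{Definition}

Throughout, $\|\cdot\|$ is the supremum norm on $\Omega$. We say that a family $F_\lambda$ $(\lambda>0)$ of bounded functions on $\Omega$ \emph{varies slowly} if
$$\lim_{\lambda\downarrow0}\ \sup_{\mu\in[\lambda,2\lambda]}\|F_\mu-F_\lambda\|=0 .$$
The factor $2$ can be replaced by any larger constant. Every uniformly convergent family varies slowly.

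\section{On probability densities}

For a probability density $\varrho$ on $\mm{R}_{\geq0}$, define its tail, its shift (when the tail is positive) and its dilation by
$$R_\varrho(t)\rav\int_t^\infty\varrho(\tau)\,d\tau,\qquad
\varrho^t(\tau)\rav\frac{\varrho(t+\tau)}{R_\varrho(t)},\qquad
\varrho_{[\lambda]}(t)\rav\lambda\varrho(\lambda t).$$
The payoff $\int_0^\infty\varrho(t)g(z(t))\,dt$ is a uniform limit of payoffs from $(v)$, so its lower and upper values coincide. Denote this value by $\V[\varrho]$. Clearly,
\begin{equation}\label{L1}
\|\V[\varrho]-\V[\varsigma]\|\leq\|\varrho-\varsigma\|_{L_1}.
\end{equation}

\begin{Definition}
A game is \emph{insensitive} if $\|\V[\varrho_{[\lambda]}]-\V[\varsigma_{[\lambda]}]\|\to0$ as $\lambda\downarrow0$ for any two densities $\varrho,\varsigma$.
\end{Definition}

Suppose $\varrho$ is positive on an interval $[0,\ell)$, $\ell\leq\infty$, and zero outside it. Its \emph{Mills ratio} is the function $m\rav R_\varrho/\varrho$ on $[0,\ell)$. Then
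\begin{equation}\label{mills}
\varrho(t)=\frac1{m(t)}\exp\Big(-\int_0^t\frac{d\tau}{m(\tau)}\Big),\qquad \int_0^\ell\frac{d\tau}{m(\tau)}=\infty .
\end{equation}

\begin{Definition}
Let $J$ be a compact interval. Densities $\varrho_\lambda$ $(\lambda>0)$ with Mills ratios $m_\lambda$ form a \emph{self-similar family with drift in $J$} if $\varrho_\lambda(0)=\lambda$, every shift of every $\varrho_\lambda$ belongs to the family, and all difference quotients of all $m_\lambda$ lie in $J$.
\end{Definition}

The first two requirements come from \cite{Kh15}. They give $(\varrho_\lambda)^t=\varrho_{1/m_\lambda(t)}$. If $J\subset[-M,M]$ and $M\geq1$, then $|m_\lambda(t)-1/\lambda|\leq Mt$. By \eqref{mills}, $\varrho_\lambda$ is then positive at least on $[0,1/(M\lambda))$, and
\begin{equation}\label{flat}
\varrho_\lambda(t)=\lambda\big(1+O(\lambda t)\big)\qquad\text{for } 0\leq t\leq\frac1{2M\lambda},
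\end{equation}
with a constant that depends only on $M$.

A \emph{Pareto density} (in the generalized sense) is one whose Mills ratio is affine, $m(t)=1/\lambda+\xi t$. It equals $\lambda(1+\xi\lambda t)^{-1-1/\xi}$ as long as $1+\xi\lambda t>0$, and it is exponential for $\xi=0$. For fixed $\xi$ these densities are dilations of one another and form a self-similar family with drift in $\{\xi\}$. The drifts $-1$ and $0$ give, respectively,
$$\varpi_\lambda\rav\lambda1_{[0,1/\lambda)},\qquad \pi_\lambda(t)\rav\lambda e^{-\lambda t}.$$
More generally, each Lipschitz function $\xi:\mm{R}\to J$ generates a self-similar family through \eqref{mills} and the equation $\dot m=\xi(m)$, $m(0)=1/\lambda$.

Call $\varrho$ \emph{smooth} if it is positive and of class $C^2$ on some $[0,\ell)$ and zero outside it. Its \emph{profile} $p_\varrho\in C^2(\mm{R}_{\geq0})$ is defined by
$$p_\varrho\big(-\ln R_\varrho(t)\big)\rav-\ln m(t),\qquad 0\leq t<\ell .$$
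Differentiation gives $\dot m(t)=-p_\varrho'(-\ln R_\varrho(t))$. Hence $\varrho$ is a Pareto density exactly when its profile is affine, and then $p_\varrho(s)=\ln\varrho(0)-\xi s$.

\section{Main results.}

\begin{theorem}\label{T1}
Let $\varrho_\lambda$ and $\varsigma_\lambda$ be self-similar families with drifts in disjoint intervals. Let $a,b$ be real numbers, not both zero. For every game with saddle point, the following conditions are equivalent:
\begin{enumerate}
\item the family $a\V[\varrho_\lambda]+b\V[\varsigma_\lambda]$ varies slowly;
\item $\|\V[\varrho_\lambda]-\V[\varsigma_\lambda]\|\to0$ as $\lambda\downarrow0$;
\item the game is insensitive.
\end{enumerate}
If they hold, then $\V[\varrho_\lambda]$ varies slowly, and $\|\V[\sigma_{[\lambda]}]-\V[\varrho_\lambda]\|\to0$ for every density $\sigma$.
\end{theorem}

\begin{theorem}\label{T2}
For smooth densities $\varrho$ and $\varsigma$, the following conditions are equivalent:
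\begin{enumerate}
\item every game with saddle point in which $\|\V[\varrho_{[\lambda]}]-\V[\varsigma_{[\lambda]}]\|\to0$ is insensitive;
\item $\varrho$ and $\varsigma$ are distinct Pareto densities, and $\varrho(0)=\varsigma(0)$.
\end{enumerate}
\end{theorem}

For Ces\`aro and Abel means, the two theorems give the following.

\begin{corollary}
Let $a\in\mm{R}$. If $a\V[\varpi_\lambda]+(1-a)\V[\pi_\lambda]$ converges uniformly to $V_*$, then so does $\V[\sigma_{[\lambda]}]$ for every density $\sigma$. If $\V[\varpi_\lambda]-\V[\pi_\lambda]$ converges uniformly, then its limit is zero and both values vary slowly.
\end{corollary}

\begin{corollary}\label{C2}
For every positive $\nu\neq1$, there is a game with saddle point in which $\|\V[\varpi_\lambda]-\V[\pi_{\nu\lambda}]\|\to0$, while neither value varies slowly.
\end{corollary}

Oscillation of the values forces a gap of definite size between them.

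\begin{theorem}\label{T3}
In every game with saddle point, the numbers
$$d\rav\limsup_{\lambda\downarrow0}\|\V[\varpi_\lambda]-\V[\pi_\lambda]\|,\qquad
\Delta\rav\limsup_{\lambda\downarrow0}\sup_{\mu\in[\lambda,2\lambda]}\|\V[\varpi_\mu]-\V[\varpi_\lambda]\|$$
satisfy $\Delta\leq6\sqrt d$. No bound $\Delta\leq Cd^{\,r}$ with $r>1/2$ holds for all games.
\end{theorem}

\begin{Remark}\rm
The proof of Theorem~\ref{T1} uses the game only through \eqref{L1} and inequality \eqref{comp} below. It therefore applies to any game value map that obeys the Dynamic Programming Principle in the sense of \cite{Kh17}. In stochastic games that satisfy the Shapley equation, \eqref{comp} holds for integer $t$. For dilations of a fixed density, rounding $t$ changes the terms of \eqref{comp} by $o(1)$, so Theorem~\ref{T1} holds there for Pareto families. For instance, in the game of \cite{Vig} with discounted values $\frac1{16}\sin\ln\lambda\pm\sqrt\lambda$, the $n$-stage and $1/n$-discounted values cannot be asymptotically equal.
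\end{Remark}

The games that prove necessity in Theorem~\ref{T2} are deterministic, have perfect information, and have infinitely many states. We do not classify pairs of nonsmooth densities.

\medskip
{\bf Case of one-person games.}

Corollary~\ref{C2} needs both players. Let $\mA=\{\mm{K}\}$, so that each value is an infimum over $\Gamma(\omega)$. Take $\nu=e^{1-\gamma}$, where $\gamma$ is Euler's constant, which enters here as it does in de Haan's theorem \cite{dH}. Assume $\|\V[\varpi_\lambda]-\V[\pi_{\nu\lambda}]\|\to0$.

As in \cite{LS}, write the Abel mean as a mixture of Ces\`aro means: $\pi_\mu=\int_0^\infty\varpi_{\mu/r}\,re^{-r}dr$. Then $\V[\pi_\mu]\geq\int_0^\infty\V[\varpi_{\mu/r}]\,re^{-r}dr$. Take any $\lambda_n\downarrow0$ and $\omega_n\in\Omega$. By \eqref{L1}, the functions $\tau\mapsto\V[\varpi_{\lambda_ne^\tau}](\omega_n)$ are equi-Lipschitz. Each of their locally uniform limit points $\psi$ satisfies
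$$\psi(\tau)\geq\int_0^\infty\psi(\tau+\ln\nu-\ln r)\,re^{-r}dr\qquad\forall\tau\in\mm{R}.$$
The step $\ln\nu-\ln r$ has mean zero, so the corresponding random walk visits every interval infinitely often \cite{CF}. Along this walk $\psi$ is a bounded supermartingale, hence converges, and so $\psi$ is constant. Thus $\V[\varpi_\lambda]$ varies slowly, and Theorem~\ref{T1} gives:

\begin{Remark}\rm
A one-person game in which $\|\V[\varpi_\lambda]-\V[\pi_{\nu\lambda}]\|\to0$ for $\nu=e^{1-\gamma}$ is insensitive.
\end{Remark}

\section{Proof of Theorems~\ref{T1}--\ref{T3}.}

\subsection{Auxiliary statements.}

The first lemma is a standard consequence of Bellman's principle; compare \cite[Lemma~2]{Kh15} and \cite[Lemma~2.2]{Zil18}.

\begin{lemma}
If the densities $\varrho,\varsigma$ have positive tails at $t>0$, then
\begin{equation}\label{comp}
\|\V[\varrho]-\V[\varsigma]\|\leq R_\varrho(t)\,\|\V[\varrho^t]-\V[\varsigma^t]\|+2\int_0^t|\varrho-\varsigma|\,d\tau .
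\end{equation}
\end{lemma}
{\bf Proof.} By $(v)$, the payoff
$$c_\varrho(z)\rav\int_0^t\varrho(\tau)g\big(z(\tau)\big)\,d\tau+R_\varrho(t)\,\V[\varrho^t]\big(z(t)\big)$$
has a value $\mm{V}[c_\varrho]$. By $(\omega)$, there are $A',A''\in\mA$ that are $\epsi$-optimal at all states, the first for $c_\varrho$ and the second for the density $\varrho^t$. The strategy $A'\diamond_tA''$ guarantees $\mm{V}[c_\varrho]-2\epsi$ for the density $\varrho$. The second player can argue in the same way, so $\V[\varrho]=\mm{V}[c_\varrho]$. Likewise $\V[\varsigma]=\mm{V}[c_\varsigma]$. Since $|R_\varrho(t)-R_\varsigma(t)|\leq\int_0^t|\varrho-\varsigma|\,d\tau$, the right-hand side of \eqref{comp} bounds $|c_\varrho-c_\varsigma|$. \bo

\medskip
The second lemma adapts the stepwise comparison of \cite{Kh15,Kh17} to values that need not converge.

\begin{lemma}\label{all}
Let $\varrho_\lambda$ be a self-similar family with drift in some $J$. If $\V[\varrho_\lambda]$ varies slowly, then $\|\V[\sigma_{[\lambda]}]-\V[\varrho_\lambda]\|\to0$ for every density $\sigma$.
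\end{lemma}
{\bf Proof.} Dilations preserve the $L_1$-norm. By \eqref{L1}, we may therefore assume that $\sigma$ is positive and Lipschitz on $\mm{R}_{\geq0}$. Put
$$h(t)\rav\frac{\sigma(t)}{R_\sigma(t)},\qquad E(t)\rav\limsup_{\lambda\downarrow0}\|\V[(\sigma^t)_{[\lambda]}]-\V[\varrho_\lambda]\|\leq1 .$$
Fix $t_*>0$. Let $t\in[0,t_*]$ and let $\delta>0$ be small. By \eqref{flat}, both $(\sigma^t)_{[\lambda]}$ and $\varrho_{\lambda h(t)}$ equal $\lambda h(t)(1+O(\delta))$ on $[0,\delta/\lambda]$, uniformly in $t$ and $\lambda$. Their shifts by $\delta/\lambda$ are $(\sigma^{t+\delta})_{[\lambda]}$ and some $\varrho_\mu$, where $\mu/\lambda$ is bounded away from $0$ and $\infty$. Hence \eqref{comp} and slow variation give
$$R_\sigma(t)E(t)\leq R_\sigma(t+\delta)E(t+\delta)+O(\delta^2).$$
Take $\delta=t_*/N$, add $N$ such inequalities, and let $N\to\infty$. We get $E(0)\leq R_\sigma(t_*)$. Since $t_*$ is arbitrary, $E(0)=0$. \bo

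\subsection{Proof of Theorem~\ref{T1}.}

Write
$$U(T)\rav\V[\varrho_{1/T}],\quad W(T)\rav\V[\varsigma_{1/T}],\quad D\rav U-W,\quad d\rav\limsup_{T\to\infty}\|D(T)\| .$$
Let $m(S,t)$ and $n(S,t)$ be the Mills ratios of $\varrho_{1/S}$ and $\varsigma_{1/S}$ at time $t$. Let both drift intervals lie in $[-M,M]$, $M\geq1$. Below, $\delta>0$ is small, and the constants in $O(\cdot)$ depend only on the drift intervals.

Suppose $S,S'\in[T,(1+\delta)T]$ and $t=O(\delta T)$. By \eqref{flat}, both $\varrho_{1/S}$ and $\varsigma_{1/S'}$ equal $(1+O(\delta))/T$ on $[0,t]$. So \eqref{comp} becomes
\begin{equation}\label{key}
\|U(S)-W(S')\|\leq\Big(1-\frac tT\Big)\big\|U\big(m(S,t)\big)-W\big(n(S',t)\big)\big\|+O(\delta^2).
\end{equation}
We use \eqref{key} in two ways. First, we let the two parameters start together. With $S=S'=T$ and $t=\delta T$, we find $T',T''\in[T/2,2T]$ such that
\begin{equation}\label{A}
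\|D(T)\|\leq(1-\delta)\|U(T')-W(T'')\|+O(\delta^2).
\end{equation}

Second, we let them finish together. By symmetry, assume that the drift interval of $\varrho_\lambda$ lies to the right of that of $\varsigma_\lambda$, at a distance $\zeta>0$. Put $q\rav1+\delta$. The function $t\mapsto m(T,t)-n(qT,t)$ starts at $-\delta T$, and its difference quotients lie in $[\zeta,2M]$. It therefore vanishes at some $t\in[\delta T/(2M),\delta T/\zeta]$. With this $t$, inequality \eqref{key} gives
\begin{equation}\label{B}
\|U(T)-W(qT)\|\leq\Big(1-\frac\delta{2M}\Big)\sup_{S\geq T/2}\|D(S)\|+O(\delta^2).
\end{equation}

\emph{$1\Rightarrow2$.} Suppose first that $a+b\neq0$; we may take $a+b=1$. With $Z\rav aU+bW$ we have $U=Z+bD$ and $W=Z-aD$. Since $Z$ varies slowly,
\begin{equation}\label{mix}
U(S)-W(S')=bD(S)+aD(S')+o(1)
\end{equation}
in norm, as $S,S'\to\infty$ with $|\ln(S/S')|$ bounded.

If $ab\geq0$, then $|a|+|b|=1$. From \eqref{A} and \eqref{mix} we get $d\leq(1-\delta)d+O(\delta^2)$. Letting $\delta\downarrow0$ gives $d=0$. Note that this case does not use the disjointness of the drift intervals.

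In the other cases we show that
\begin{equation}\label{low}
\limsup_{T\to\infty}\|U(T)-W(qT)\|\geq d .
\end{equation}
Together with \eqref{B}, this yields $d\leq(1-\frac\delta{2M})d+O(\delta^2)$, and again $d=0$.

If $a+b=1$ and $ab<0$, then $\big||a|-|b|\big|=1$. Use \eqref{mix} with $S=T$, $S'=qT$. Let $T\to\infty$ in such a way that the norm of the value of $D$ with the coefficient of larger modulus tends to $d$. The triangle inequality gives \eqref{low}.

If $a+b=0$, then $D$ itself varies slowly. For each fixed $N$,
$$\frac1N\sum_{j=0}^{N-1}\big(U(q^jT)-W(q^{j+1}T)\big)=D(T)+\frac{W(T)-W(q^NT)}N+o(1).$$
So the left-hand side of \eqref{low} is at least $d-1/N$ for every $N$, which proves \eqref{low}.

\emph{$2\Rightarrow3$.} By \eqref{B}, for all $T$ and all small $\delta$,
$$\|W(T)-W((1+\delta)T)\|\leq2\sup_{S\geq T/2}\|D(S)\|+O(\delta^2).$$
Any $T'\in[T,2T]$ is reached from $T$ in $N$ such steps with $\delta\leq1/N$. Hence
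$$\|W(T')-W(T)\|\leq2N\sup_{S\geq T/2}\|D(S)\|+O(1/N).$$
Let $T\to\infty$ and then $N\to\infty$. We see that $W$ varies slowly, and so does $U$. Lemma~\ref{all} now gives condition~3 and the last assertion of the theorem.

\emph{$3\Rightarrow1$.} For each $\nu\in[1,2]$ we have $\|\V[\pi_{\nu\lambda}]-\V[\pi_\lambda]\|\to0$. By \eqref{L1}, these functions of $\nu$ are equicontinuous, so the convergence is uniform in $\nu$. Thus $\V[\pi_\lambda]$ varies slowly. Apply the case $ab\geq0$ above, with coefficients $(0,1)$, to the pairs $(\varrho_\lambda,\pi_\lambda)$ and $(\varsigma_\lambda,\pi_\lambda)$. It shows that $\V[\varrho_\lambda]$ and $\V[\varsigma_\lambda]$ differ from $\V[\pi_\lambda]$ by $o(1)$. Hence both vary slowly. \bo

\subsection{Proof of Theorem~\ref{T2}.}

Under condition~2, a common dilation makes $\varrho(0)=\varsigma(0)=1$. The two drifts are then different, and Theorem~\ref{T1} gives condition~1.

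The converse rests on two propositions, proved in Sections~\ref{S6} and~\ref{S7}.

\begin{proposition}\label{P1}
Let $\beta>0$ and $\eta\rav\frac1{4(\beta+3)}$. Let $\varphi:[0,1]\to\mm{C}$ be continuous, and suppose that for all $Q,Q'\in[0,1]$
\begin{equation}\label{phi}
|\varphi(Q)|\leq Q,\qquad\int_0^1|\varphi(Qr)-\varphi(Q'r)|\,dr\leq|Q-Q'| .
\end{equation}
Then there are a game with saddle point and maps $x,Q:\Omega\to[0,1]$, with $Q$ onto, such that for every smooth density $\varrho$, uniformly on $\Omega$ as $\lambda\downarrow0$,
$$\V[\varrho_{[\lambda]}]=x+\eta\re\big(\lambda^{i\beta}\Phi_\varrho(Q)\big)+o(1),\qquad
\Phi_\varrho(Q)\rav\int_0^\infty e^{-s}\varphi(Qe^{-s})e^{i\beta p_\varrho(s)}ds .$$
\end{proposition}

\begin{proposition}\label{P2}
Let $p_1,p_2\in C^2(\mm{R}_{\geq0})$ be real and not both affine. Suppose $p_1-p_2$ is not constant on any interval $[0,s_0]$, $s_0>0$. Then there are $\beta>0$ and $k\in\mm{C}$ with $\re k>2$ such that
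\begin{equation}\label{zero}
\int_0^\infty e^{-ks}\big(e^{i\beta p_1(s)}-e^{i\beta p_2(s)}\big)\,ds=0 .
\end{equation}
\end{proposition}

Assume that condition~2 fails, and put $p_1=p_\varrho$, $p_2=p_\varsigma$. It suffices to find $\beta$ and $\varphi\not\equiv0$ as in Proposition~\ref{P1} with $\Phi_\varrho\equiv\Phi_\varsigma$. Indeed, in the resulting game the values for $\varrho_{[\lambda]}$ and $\varsigma_{[\lambda]}$ are asymptotically equal. On the other hand, $\Phi_{\pi_1}(Q)=Q^{-1}\int_0^Q\varphi(r)\,dr$ is not identically zero. If $\nu^{i\beta}=-1$, then
$$\V[\pi_\lambda]-\V[\pi_{\nu\lambda}]=2\eta\re\big(\lambda^{i\beta}\Phi_{\pi_1}(Q)\big)+o(1),$$
so the game is not insensitive.

Suppose $p_1-p_2$ is constant on some $[0,s_0]$. Choose $\beta>0$ with $e^{i\beta p_1}=e^{i\beta p_2}$ on this interval, and take $\varphi(Q)=\max\{Q-e^{-s_0},0\}$. Then $\Phi_\varrho\equiv\Phi_\varsigma$.

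Otherwise, it is enough to solve \eqref{zero} with $\re k>2$. For then $\varphi(Q)=Q^{k-1}/|k|$ satisfies \eqref{phi} and gives $\Phi_\varrho\equiv\Phi_\varsigma$. Proposition~\ref{P2} provides a solution unless $p_j(s)=\alpha_j-\xi_js$ for $j=1,2$. In this last case $\xi_1\neq\xi_2$, since $p_1-p_2$ is not constant, and $\alpha_1\neq\alpha_2$, since condition~2 fails. Equation \eqref{zero} reads $e^{i\beta\alpha_1}/(k+i\beta\xi_1)=e^{i\beta\alpha_2}/(k+i\beta\xi_2)$. Its root satisfies
$$k=-i\beta\xi_1+\frac{i\beta(\xi_2-\xi_1)}{e^{i\beta(\alpha_2-\alpha_1)}-1},\qquad
\re k=\frac{\beta(\xi_2-\xi_1)}2\cot\frac{\beta(\alpha_2-\alpha_1)}2 .$$
The real part tends to $+\infty$ as $\beta$ approaches $2\pi/|\alpha_2-\alpha_1|$ from one of the two sides. \bo

\subsection{Proof of Theorem~\ref{T3}.}

Use the notation $U,W,D$ for the families $\varpi_\lambda,\pi_\lambda$. On $[0,\delta T]$, the densities $\varpi_{1/((1+\delta)T)}$ and $\pi_{1/T}$ take values between $(1-\delta)/T$ and $1/T$. Their shifts by $\delta T$ are $\varpi_{1/T}$ and $\pi_{1/T}$. By \eqref{comp}, $\|U((1+\delta)T)-W(T)\|\leq\|D(T)\|+2\delta^2$, and so
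$$\|U((1+\delta)T)-U(T)\|\leq2\|D(T)\|+2\delta^2 .$$
Making $N$ steps with $\delta\leq1/N$, we obtain $\Delta\leq2Nd+2/N$. If $d=0$, let $N\to\infty$. Otherwise $N=\lceil d^{-1/2}\rceil$ gives $\Delta\leq6\sqrt d$.

Now apply Proposition~\ref{P1} with $\beta=1$ and $\varphi(Q)=Q^{k-1}$, where $k\geq2$ is real. Here $\Phi_{\pi_1}(Q)=Q^{k-1}/k$ and $\Phi_{\varpi_1}(Q)=Q^{k-1}/(k-i)$. Therefore
$$d=\frac1{16\,k\,|k-i|},\qquad\Delta=\frac{|2^i-1|}{16\,|k-i|}.$$
As $k\to\infty$, we have $d\to0$ while $\Delta/\sqrt d$ has a positive limit. \bo

\section{Proof of Proposition~\ref{P1}.}\label{S6}

In the game below, the first player reports the current discount rate and receives a small bonus that depends on the report. The second player bets against the report, which makes honesty optimal. The idea of building a game whose optimal action is the discount rate itself is taken from \cite{Vig}. The bet is de Finetti's classical device for eliciting a probability.

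\emph{The game.} A \emph{node} is a pair $(x,Q)$ with $Q\in[0,1]$ and $|x-\frac12|\leq\frac{1-Q}4$. At a node, the first player chooses $\theta\in(0,1]$, and then the second chooses $u\in\{-1,1\}$. One unit of time later the play reaches
$$(x',Q')\rav\Big(x-\frac{Qu\theta}4,\ Q(1-\theta)\Big),$$
which is again a node. Meanwhile it passes through the intermediate states $(x,Q,\theta,u,\tau)$, where $\tau\in(0,1)$ is the elapsed time. At these states the running cost is
$$g\rav x+\frac{Qu(1-\theta)}4+\eta\re H(Q,\theta),\qquad
H(Q,\theta)\rav\theta^{i\beta-1}\int_{1-\theta}^1\varphi(Qr)\,dr .$$
At nodes put $g\rav x$. Since $|H|\leq Q$, we have $|g-\frac12|\leq\frac14+\eta\leq\frac12$.

Let $\mm{K}$ consist of all plays from all states. A pure strategy chooses a move as a function of the initial state and all earlier moves. Let $\mA$ (respectively $\mB$) consist of the sets of plays consistent with a pure strategy of the first (second) player. Axioms $(p),(\omega),(s)$ are immediate. The set $A'\diamond_\tau A''$ corresponds to using the first strategy for moves made before time $\tau$, and afterwards the second one, started at $z(\tau)$. This gives $(\diamond)$. A payoff from $(v)$ depends on finitely many alternating moves, so $(v)$ follows by backward induction.

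\emph{The value at a node.} Let $\sigma$ be a smooth density and $R_n\rav R_\sigma(n)$. As long as $R_n>0$, put $\theta_n\rav1-R_{n+1}/R_n\in(0,1]$ and
$$G_n(Q)\rav\sum_{j\geq n,\ R_j>0}\theta_j^{i\beta}\int_{R_{j+1}/R_n}^{R_j/R_n}\varphi(Qr)\,dr .$$
If $R_n=0$, put $G_n\rav0$. By \eqref{phi}, each $G_n$ is $1$-Lipschitz. A change of variable gives
$$G_n(Q)=\theta_nH(Q,\theta_n)+(1-\theta_n)G_{n+1}\big(Q(1-\theta_n)\big).$$
Set $v_n(x,Q)\rav x+\eta\re G_n(Q)$. For any moves $\theta,u$,
\begin{equation}\label{step}
\theta_ng+(1-\theta_n)v_{n+1}(x',Q')-v_n(x,Q)=\frac{Qu(\theta_n-\theta)}4+\eta\re E,
\end{equation}
where $g$ is the running cost that follows these moves, and
$$E\rav\theta_n\big(H(Q,\theta)-H(Q,\theta_n)\big)+(1-\theta_n)\big(G_{n+1}(Q(1-\theta))-G_{n+1}(Q(1-\theta_n))\big).$$
The derivative of $\theta\mapsto\theta H(Q,\theta)$ has modulus at most $(\beta+1)Q$, and $|H|\leq Q$. So the first term of $E$ has modulus at most $(\beta+2)Q|\theta-\theta_n|$. The second has modulus at most $Q|\theta-\theta_n|$. Hence $\eta|E|\leq Q|\theta-\theta_n|/4$.

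By choosing $\theta=\theta_n$ at time $n$, the first player makes \eqref{step} zero. By choosing $u$ with $u(\theta_n-\theta)\leq0$, the second player makes it nonpositive. Multiply \eqref{step} by $R_n$ and sum over $n$. The left-hand sides add up to the total payoff minus $v_0$. Thus $\V[\sigma]=v_0$ at every node.

\emph{Passage to the limit.} Let $\sigma=\varrho_{[\lambda]}$. Then
$$G_0(Q)=\lambda^{i\beta}\int_0^1\varphi(Qr)\,\Theta_\lambda(r)^{i\beta}dr,\qquad
\Theta_\lambda(r)\rav\frac{\theta_j}\lambda\ \text{ for } R_{j+1}<r\leq R_j .$$
If $r=R_\varrho(t)\in(0,1)$, then $j=\lfloor t/\lambda\rfloor$, and $\Theta_\lambda(r)\to\varrho(t)/R_\varrho(t)=e^{p_\varrho(-\ln r)}$. Since $|\varphi|\leq1$, dominated convergence gives $\lambda^{-i\beta}G_0(Q)\to\Phi_\varrho(Q)$ uniformly in $Q$. This proves the required formula at the nodes.

To an intermediate state assign the coordinates $x,Q$ of the next node. The values at the state and at that node differ by at most
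$$\int_0^\lambda\varrho(t)\,dt+\sup_{0<t<\lambda}\|\varrho(t+\cdot)-\varrho\|_{L_1},$$
which tends to zero. \bo

\section{Proof of Proposition~\ref{P2}.}\label{S7}

Put $f\rav e^{i\beta p_1}-e^{i\beta p_2}$ and $F(k)\rav\int_0^\infty e^{-ks}f(s)\,ds$. Assume that for every $\beta>0$ the function $F$ has no zeros in $\re k>2$. We let $\beta\to\infty$; positive constants $c,C$ do not depend on $\beta$.

The plan is as follows. A stationary point of the phase makes $|F|$ decrease with $\re k$ in one band of frequencies. In the absence of zeros, this decrease spreads to all frequencies of order $\beta$. That is incompatible with the size of $f$ near $s=0$.

We use van der Corput's estimates \cite[Ch.~VIII, \S1]{Stein}. For a real $C^2$ function $\vartheta$ on a compact interval, $|\int e^{i\beta\vartheta}ds|$ is at most each of
\begin{equation}\label{vdc}
\frac2{\beta\min|\vartheta'|}+\frac1\beta\int\frac{|\vartheta''|}{|\vartheta'|^2}\,ds,\qquad\qquad
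\frac8{\sqrt{\beta\min|\vartheta''|}} .
\end{equation}
If $\vartheta'$ is monotone, the first bound is at most $3/(\beta\min|\vartheta'|)$. Integration by parts shows that inserting a weight $e^{-\kappa s}$, $\kappa>0$, multiplies these bounds by the value of the weight at the left endpoint.

\medskip
\emph{Step 1: choice of the band.} The relatively open set $\mathcal O\rav\{s\geq0\,|\,p_1'(s)\neq p_2'(s)\}$ has positive points arbitrarily close to $0$. Suppose $p_1''$ and $p_2''$ both vanished on $\mathcal O$. Then $p_1'-p_2'$ would be a nonzero constant on each component of $\mathcal O$, so each component would be closed. This would give $\mathcal O=\mm{R}_{\geq0}$, with both functions affine. After renumbering, we may thus take $s_1\in\mathcal O$ with $s_1>0$ and $p_1''(s_1)\neq0$. Fix $S>4s_1$.

By Sard's theorem, we can move $s_1$ slightly so that $y_0\rav p_1'(s_1)$ is a regular value of $p_1'$ and $p_2'$ on $[0,S]$ and is not attained at $0$ or $S$. For $y$ near $y_0$, the equations $p_j'(s)=y$ then have finitely many roots in $[0,S]$. Each root is a continuous strictly monotone function of $y$.

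Suppose a root of the first equation and a root of the second coincide at $y_0$, but not on a neighborhood of $y_0$. Then move $y_0$, and $s_1$ with it, to a nearby point where they differ. After finitely many such moves, every common root at $y_0$ stays common for nearby $y$. Hence $p_1-p_2$ is constant near each common root. Call a common root \emph{hidden} if this constant is zero; near such a root $f\equiv0$.

The root $s_1\in\mathcal O$ is not common. Let $s_*\leq s_1<S/4$ be the least root at $y_0$, of either equation, that is not hidden. If $s_*$ is common and $p_1-p_2=h\neq0$ near it, restrict $\beta$ to odd multiples of $\pi/|h|$. Then $f=2e^{i\beta p_1}$ near $s_*$.

Surround the roots at $y_0$ by small disjoint closed intervals in $(0,S)$. We require that $p_j''\neq0$ on the intervals around roots of the $j$-th equation, that $p_1-p_2$ be constant on those around common roots, and that the interval $L$ around $s_*$ lie in $(0,S/4)$. Let $s_0>0$ be the left endpoint of the first interval. Finally, choose a compact interval $I$ around $y_0$ so small that, uniformly for $y\in I$,
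\begin{itemize}
\item $|p_j'-y|\geq c$ on $[0,S]$ outside the intervals around the roots of the $j$-th equation;
\item the root $s_*(y)\in L$ stays at a distance at least $c$ from the endpoints of $L$.
\end{itemize}

\emph{Step 2: two estimates in the band.} Put $\kappa_1\rav(\ln\beta)/S$ and $\kappa_2\rav(\ln\beta)/s_0$. We claim that, for large $\beta$ and all $y\in I$,
\begin{equation}\label{band}
|F(\kappa_1+i\beta y)|\geq c\beta^{-3/4},\qquad|F(\kappa_2+i\beta y)|\leq C\beta^{-1}.
\end{equation}
With $\vartheta_j(s)\rav p_j(s)-ys$, we have
$$F(\kappa+i\beta y)=\int_0^\infty e^{-\kappa s}\big(e^{i\beta\vartheta_1(s)}-e^{i\beta\vartheta_2(s)}\big)\,ds .$$
The second estimate follows from \eqref{vdc} on $[0,s_0]$ and from $e^{-\kappa_2s_0}=1/\beta$.

For the first, put $w\rav\beta^{-1/2}e^{-\kappa_1s_*(y)}$, so that $w\geq\beta^{-3/4}$. The half-line $[S,\infty)$ contributes $O(1/\beta)$. So does each exponential on the part of $[0,S]$ outside the intervals around its own roots. Intervals around hidden roots contribute nothing. All other intervals except $L$ lie to the right of $L$. By the second bound in \eqref{vdc}, they contribute $O(we^{-c\kappa_1})=o(w)$. Up to a factor $\pm1$ or $2$, there remains one integral
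$$\int_Le^{-\kappa_1s}e^{i\beta\vartheta(s)}ds,\qquad\text{where }\vartheta'(s_*(y))=0\text{ and }c\leq|\vartheta''|\leq C\text{ on }L.$$

Split this integral according to $|s-s_*(y)|$, and use the bound for monotone $\vartheta'$. The range $|s-s_*(y)|>\beta^{-1/8}$ contributes $O(\beta^{-7/8})=o(w)$. On the rest of $L$ the weight equals $(1+o(1))e^{-\kappa_1s_*(y)}$. Hence the range $N\beta^{-1/2}<|s-s_*(y)|\leq\beta^{-1/8}$ contributes at most $Cw/N$. For fixed $N$, Taylor's formula shows that the central range contributes a term of modulus
$$w\,\Big|\int_{-N}^Ne^{i\vartheta''(s_*(y))v^2/2}\,dv\Big|+o(w).$$
As $N\to\infty$, the modulus of this Fresnel integral tends to $\sqrt{2\pi/|\vartheta''(s_*(y))|}$, uniformly in $y$. Fixing a large $N$ proves \eqref{band}.

\medskip
\emph{Step 3: the decrease spreads.} Since $0<|F(k)|\leq2/\re k<1$ for $\re k>2$, the function
$$u(x,y)\rav-\frac1\beta\ln\big|F\big(2+\beta(x+iy)\big)\big|$$
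is positive and harmonic for $x>0$. By the Herglotz representation,
$$u(x,y)=\alpha x+\int_{\mm{R}}P_x(y-t)\,\mu(dt),\qquad P_x(t)\rav\frac x{\pi(x^2+t^2)},$$
where $\alpha\geq0$, $\mu\geq0$ and $\Lambda\rav\alpha+\int(1+t^2)^{-1}\mu(dt)<\infty$.

Fix a nonnegative $\chi\in C^\infty$ with support in $I$ and $\int\chi=1$. Then
$$|\partial_x(P_x*\chi)(t)|\leq\frac C{1+t^2}\qquad\forall x>0,\ t\in\mm{R}.$$
Indeed, the left-hand side is bounded because the Fourier transform of $\partial_x(P_x*\chi)$ is $-|v|e^{-x|v|}\hat\chi(v)$. The decay follows from $|\partial_xP_x(t)|\leq1/(\pi t^2)$. Consequently, the function $x\mapsto\int\chi(y)u(x,y)\,dy$ is Lipschitz with constant $C\Lambda$.

Compare its values at $x_j\rav(\kappa_j-2)/\beta$, $j=1,2$. By \eqref{band} they differ by at least $(\frac14\ln\beta-C)/\beta$, whereas $0<x_2-x_1\leq(\ln\beta)/(s_0\beta)$. Thus $\Lambda\geq c$ for large $\beta$.

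Put $K\rav1+\max_{[0,1]}|p_1'|$. For $0<x\leq1$ and $|y|\leq K$ we have $P_x(y-t)\geq cx/(1+t^2)$. So $u(x,y)\geq\epsi x$ there, with some $\epsi\in(0,1)$ independent of $\beta$. Taking $x=(\ln\beta)/(\epsi\beta)$, we obtain
\begin{equation}\label{small}
|F(\kappa+iv)|\leq\frac1\beta\quad\text{for }|v|\leq K\beta,\qquad\text{where }\kappa\rav2+\frac{\ln\beta}\epsi .
\end{equation}

\emph{Step 4: contradiction.} Fix a real $\psi\in C^\infty$ with $\int\psi=1$ and compact support in $\mathcal O\cap(0,\epsi/4)$. Put $\Psi(s)\rav\psi(s)e^{\kappa s}e^{i\beta p_1(s)}$ and $\hat\Psi(v)\rav\int\Psi(s)e^{-ivs}ds$. By Parseval's identity,
\begin{equation}\label{pars}
1-\int\psi\,e^{i\beta(p_2-p_1)}ds=\int_0^\infty e^{-\kappa s}f\,\overline\Psi\,ds=\frac1{2\pi}\int_{\mm{R}}F(\kappa+iv)\overline{\hat\Psi(v)}\,dv .
\end{equation}
The left-hand side tends to $1$, because $p_1'\neq p_2'$ on the support of $\psi$.

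On this support $e^{\kappa s}\leq C\beta^{1/4}$, so $\|\hat\Psi\|_{L_2}\leq C\beta^{1/4}$. By \eqref{small} and the Cauchy--Schwarz inequality, the range $|v|\leq K\beta$ contributes $O(\beta^{-1/4})$ to the right-hand side of \eqref{pars}.

For $|v|>K\beta$ we have $|\beta p_1'-v|\geq|v|/K$ on the support of $\psi$. One integration by parts gives $|\hat\Psi(v)|\leq C\beta^{1/4}(\ln\beta)/|v|$. The $L_2$-norm of $\hat\Psi$ over this range is therefore $O(\beta^{-1/4}\ln\beta)$. Also $\|F(\kappa+i\,\cdot)\|_{L_2}\leq C$, since $|f|\leq2$ and $\kappa\geq2$. Hence the right-hand side of \eqref{pars} tends to $0$, a contradiction. \bo

\end{document}
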